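\documentclass[a4paper]{article}
\usepackage[top=2.25cm, bottom=2.25cm, left=2.0cm, right=2.0cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathop{\mathrm{dom}}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A stationary augmented Lagrangian method for convex optimization with any number of priority levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex problems whose constraints are ranked in $p$ levels and may be inconsistent. Existing augmented Lagrangian methods treat two levels and impose the ranking through weights whose ratio is driven to infinity. We show that a fixed nonquadratic penalty produces the ranking by itself, for every $p$, with no parameter schedule, auxiliary problem or constraint qualification. Level $i$ is priced by a concave function $\psi_i$ of its own accumulated violation. For compact semialgebraic domains and arbitrary closed convex objectives, the averaged iterates always approach the hierarchically optimal solutions if and only if the $\psi_i$ are unbounded and $\log\psi_{i+1}=o(\log\psi_i)$. For polytopes and power-like prices, the exact condition is $\psi_{i+1}=o(\psi_i)$. Suitable powers then give the rate $O(k^{-1/(p+1)})$ for the shift, and no concave prices give a better exponent. The analysis also shows that MaxWeight scheduling with class-dependent exponents enforces strict priorities in an overloaded network with unknown arrival rates.
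\end{abstract}

\section{Introduction}
This paper is concerned with the problem
\begin{align}\label{P}
\begin{aligned}
& \mathop{\mbox{minimize}}_{x\in\R^n} && f(x)\\
& \mbox{subject to} && A_ix-b_i=0\quad(i=1,\dots,p),
\end{aligned}\tag{P}
\end{align}
where $f\colon\R^n\to\R\cup\{+\infty\}$ is convex, $A_i\in\R^{m_i\times n}$ and $b_i\in\R^{m_i}$. Hard constraints are placed in $\dom f$, and ranked inequalities are written with slack variables. The blocks are listed in decreasing order of importance and may contradict each other, as happens in model predictive control~\cite{VSJF}. One therefore minimizes $\|A_1x-b_1\|$, then $\|A_2x-b_2\|$ among the minimizers, and so on, and finally $f$.

For $p=1$, the classical augmented Lagrangian method performs this task without modification. Its multipliers diverge, but under suitable hypotheses its primal iterates solve the closest feasible problem. This was shown by Chiche and Gilbert~\cite{CG} for quadratic programs, and by Dai and Zhang~\cite{DZ} and Andrews, Carpentier and Taylor~\cite{ACT} for general convex programs.

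For $p=2$, Yamakawa, Yamanaka and Yamashita~\cite{YYY} introduced the \emph{hierarchically optimal shift} and a method that finds the corresponding solution. At every iteration their method solves an auxiliary least-squares problem whose weight ratio tends to infinity. They also assume Slater's condition at the optimal shift. This condition forces the shift to be the same as for the affine hull of $\dom f$, so it excludes infeasibility caused by inequalities. Andrews, Carpentier and Sathya~\cite{ACS} consider two levels, the upper one feasible, with two penalty sequences whose ratio diverges. Methods for deeper hierarchies of objectives likewise use parameter sequences on separated scales~\cite{Cabot,SKM}.

This leaves the question of whether the behavior known for $p=1$ extends to hierarchies: can a method of multipliers that repeats one fixed step find the hierarchically optimal solution? We answer it affirmatively. The step is
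\[
x^{(k)}\in\mathop{\rm argmin}_x\Big\{f(x)+\sum_{i=1}^p\int_0^{\|z_i^{(k-1)}+b_i-A_ix\|}\psi_i(t)\,dt\Big\},\qquad z_i^{(k)}=z_i^{(k-1)}+b_i-A_ix^{(k)},
\]
with fixed concave increasing functions $\psi_i$. The iteration itself is not new. For linear $\psi_i$ it is Powell's method~\cite{Powell}, and in general it is a Bregman method of multipliers in the sense of Eckstein~\cite{Eckstein}. Our contribution is to show that, on infeasible problems, the growth rates of the $\psi_i$ act as strict priorities, and to determine which growth rates work. There are three main results.
\begin{itemize}
\item First, the method solves every problem with a compact semialgebraic domain if and only if the $\psi_i$ are unbounded and $\log\psi_{i+1}=o(\log\psi_i)$. Thus the single choice $\psi_1(t)=t$, $\psi_{i+1}=\log(1+\psi_i)$ handles all bounded linear, second-order cone and semidefinite programs, with any number of levels and no constraint qualification. Every convex problem with a compact domain is solved by some choice, but for $p\ge2$ no choice solves them all.
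\item Second, for polytopes and power-like $\psi_i$, the exact condition is $\psi_{i+1}=o(\psi_i)$. In particular, any exponents $1\ge\alpha_1>\dots>\alpha_p>0$ work. The best convergence exponent attainable for the shift within this family of methods is exactly $1/(p+1)$.
\item Third, the linearized step tolerates random right-hand sides with unknown mean, for which the shift cannot be computed in advance. This gives a priority theorem for MaxWeight scheduling~\cite{TE} in overload. Overload limits were known for a common exponent~\cite{CAB,SW}, and unequal exponents have been used in stable networks~\cite{MMT}.
\end{itemize}
As is usual for nonquadratic multiplier methods~\cite{TB}, these statements concern the averages of the iterates. For one problem-independent choice of the $\psi_i$, we also prove that on semialgebraic domains the iterates themselves converge outside a set of indices of density zero.

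Section~2 develops the facts needed about shifts and penalties. Section~3 states the method and proves the convergence and necessity results. Section~4 treats overloaded networks.

\subsection*{Notation}
Norms are Euclidean unless indicated. We put $m\coloneqq\sum_im_i$, stack the data into $A$ and $b$, and write $z_i\in\R^{m_i}$ for the $i$th block of $z\in\R^m$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the problem and on the inputs of the method, but not on the iteration counter. We write $g(K)\ge-o(K)$ for $\liminf_{K\to\infty}g(K)/K\ge0$. An $\varepsilon$-optimal solution is a feasible point whose value is within $\varepsilon$ of the infimum.

\section{Shifts and price functions for problems with priority constraints}

\subsection{Hierarchically optimal shift and trade-off modulus}
The following assumption is in force throughout.

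\begin{assumption}\label{ass}
The function $f$ is closed, proper and convex, and $\cX\coloneqq\dom f$ is compact.
\end{assumption}

Let $s(x)\coloneqq b-Ax$ and $\cS_0\coloneqq\cS\coloneqq s(\cX)$. For $i=1,\dots,p$, let $s_i^*$ be the least-norm element of $\{s_i\colon s\in\cS_{i-1}\}$, and put $\cS_i\coloneqq\{s\in\cS_{i-1}\colon s_i=s_i^*\}$. Following~\cite{YYY}, we call $s^*=(s_1^*,\dots,s_p^*)$ the \emph{hierarchically optimal shift}. Let $f^*$ be the minimum of $f$ subject to $s(x)=s^*$. The minimizers form the nonempty compact set $\cX^*$ of \emph{hierarchically optimal solutions}.

Put $u_i\coloneqq s_i^*/\|s_i^*\|$ if $s_i^*\ne0$, and $u_i\coloneqq0$ otherwise. The optimality of $s_i^*$ gives
\begin{align}\label{proj}
u_i^\top(s_i-s_i^*)\ge0\qquad\forall s\in\cS_{i-1}.
\end{align}
To measure how much a level can gain when the levels above it are relaxed, define for $\delta\ge0$
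\[
\omega_i(\delta)\coloneqq\max\{u_i^\top(s_i^*-s_i)\colon s\in\cS,\ \|s_j-s_j^*\|\le\delta\ \ \forall j<i\},\qquad\omega\coloneqq\sum_{i=1}^p\omega_i.
\]

\begin{lemma}\label{lem:omega}
Each $\omega_i$ is nonnegative, nondecreasing and concave, and $\omega(\delta)\to\omega(0)=0$ as $\delta\downarrow0$. If $\cX$ is semialgebraic, then $\omega(\delta)\le C\delta^\gamma$ for some $\gamma>0$.
\end{lemma}
\begin{proof}
The first three properties follow from $s^*\in\cS$ and the convexity of $\cS$. The limit follows from~\eqref{proj} and compactness. If $\cX$ is semialgebraic, so is $\cS$. By~\eqref{proj}, the function $\max\{u_i^\top(s_i^*-s_i),0\}$ vanishes on $\cS$ wherever $\sum_{j<i}\|s_j-s_j^*\|$ does. The {\L}ojasiewicz inequality~\cite[Corollary~2.6.7]{BCR} bounds the former by a multiple of a positive power of the latter.
\end{proof}

\subsection{Price functions and translation inequalities}
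A \emph{price function} is a continuous, concave, strictly increasing function $\psi\colon[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Then $h(t)\coloneqq\psi(t)/t$ is nonincreasing, and
\begin{align}\label{scale}
\min\{1,\theta\}\psi(t)\le\psi(\theta t)\le\max\{1,\theta\}\psi(t)\qquad(\theta,t>0).
\end{align}
We use~\eqref{scale} without further comment. The associated penalty and its Bregman distance are
\[
\varphi(z)\coloneqq\int_0^{\|z\|}\psi(t)\,dt,\qquad D(z,y)\coloneqq\varphi(z)-\varphi(y)-\nabla\varphi(y)^\top(z-y).
\]
The function $\varphi$ is strictly convex and continuously differentiable, with $\nabla\varphi(z)=h(\|z\|)z$ for $z\ne0$ and $\nabla\varphi(0)=0$. Concavity of $\psi$ gives $\varphi(z)\ge\frac12\|z\|\psi(\|z\|)$.

For a quadratic penalty, $D$ is invariant under translation, so the drift of the multipliers can be subtracted. The next lemma replaces this invariance: if $\psi$ is concave, outward translation does not increase $D$.

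\begin{lemma}\label{lem:trans}
Let $y=ru$ with $\|u\|=1$ and $r\ge0$. For a vector $z$, put $R\coloneqq\|z\|$, $\xi\coloneqq u^\top z$ and $z^\perp\coloneqq z-\xi u$.
\begin{itemize}
\item[(a)] If $\xi\ge0$, then $D(z+\tau u,y+\tau u)\le D(z,y)$ for all $\tau\ge0$.
\item[(b)] It holds that $\psi(r)\|z^\perp\|^2\le2R\,D(z,y)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\xi\ge0$, let $R_\tau\coloneqq((\xi+\tau)^2+\|z^\perp\|^2)^{1/2}$. Then
\[
D(z+\tau u,y+\tau u)=\int_{\xi+\tau}^{R_\tau}\psi(t)\,dt+\int_r^\xi\big(\psi(t+\tau)-\psi(r+\tau)\big)\,dt.
\]
For $\tau>0$, the first term has derivative $(\xi+\tau)(h(R_\tau)-h(\xi+\tau))\le0$. The second is the integral of $|\psi(t+\tau)-\psi(r+\tau)|$ over the interval between $r$ and $\xi$, which is nonincreasing in $\tau$ by concavity. This proves~(a). For any $\xi$, we have $D(z,y)=\int_r^R\psi-\psi(r)(\xi-r)\ge\psi(r)(R-\xi)$. Since $2R(R-\xi)\ge R^2-\xi^2$, item~(b) follows.
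\end{proof}

For polytopes we need translations in other directions as well. We call $\psi$ \emph{regular} if it is continuously differentiable on $[0,\infty)$, satisfies $t\psi'(t)\ge\kappa\psi(t)$ for some $\kappa\in(0,1]$, and is definable in the real exponential field. The last condition holds for every function given piecewise by finitely many formulas in arithmetic operations, real powers, $\exp$ and $\log$. For $0<\alpha\le1$, an example is
\begin{align}\label{power}
\psi(t)=t\quad(t\le1),\qquad\psi(t)=1+(t^\alpha-1)/\alpha\quad(t\ge1).
\end{align}
Whenever $\psi$ is $C^1$, the penalty $\varphi$ is $C^2$. Its Hessian at $z\neq0$ has the eigenvalue $\psi'(\|z\|)$ along $z$ and $h(\|z\|)\ge\psi'(\|z\|)$ orthogonally to $z$. Hence, for regular $\psi$,
\begin{align}\label{strong}
\nabla^2\varphi\preceq\psi'(0)I,\qquad D(z,y)\ge\frac\kappa2\,h(\max\{\|z\|,\|y\|\})\,\|z-y\|^2.
\end{align}

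\begin{lemma}\label{lem:trans2}
In the notation of Lemma~\ref{lem:trans}, let $\psi$ be regular and $r>0$. Let
$B\coloneqq\nabla\varphi(z)-\nabla\varphi(y)-\nabla^2\varphi(y)(z-y)$
be the gradient of $v\mapsto D(z+v,y+v)$ at $v=0$. Then, for every $z$,
\[
u^\top B\le\frac{2}{3r}D(z,y),\qquad\|B-(u^\top B)u\|\le\frac{2}{\kappa r}D(z,y).
\]
\end{lemma}
\begin{proof}
If $\xi\ge0$, then $u^\top B\le0$ by Lemma~\ref{lem:trans}(a). If $\xi<0$, then $\psi'(r)\le h(r)$ yields
\[
u^\top B=h(R)\xi-\psi(r)+\psi'(r)(r-\xi)\le|\xi|(h(r)-h(R)).
\]
This is nonpositive if $R\le r$. If $R>r$, it is at most $|\xi|\psi(r)/r$, while
\[
D(z,y)=\varphi(z)+\big(r\psi(r)-\varphi(y)\big)+|\xi|\psi(r)\ge\tfrac12R\psi(R)+|\xi|\psi(r)\ge\tfrac32|\xi|\psi(r).
\]
The first inequality follows.

Next, $B-(u^\top B)u=(h(R)-h(r))z^\perp$, and we may suppose $R>0$. Let $M\coloneqq\max\{R,r\}$, and let $\vartheta$ be the angle between $z$ and $y$. We have $|h(R)-h(r)|\le\psi(M)|R-r|/(Rr)$ and $\|z^\perp\|=R\sin\vartheta$. Both $|R-r|$ and $M\sin\vartheta$ are at most $\|z-y\|$. Thus $\|B-(u^\top B)u\|\le h(M)\|z-y\|^2/r$, and~\eqref{strong} completes the proof.
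\end{proof}

From now on, level $i$ has a price function $\psi_i$, with corresponding $h_i$, $\varphi_i$ and $D_i$. We set
\[
\Phi(z)\coloneqq\sum_{i=1}^p\varphi_i(z_i),\qquad D_\Phi(z,y)\coloneqq\sum_{i=1}^pD_i(z_i,y_i),\qquad q_i(t)\coloneqq\sqrt{\frac{\psi_{i+1}(t)}{\psi_i(t)}}\quad(i=1,\dots,p),
\]
where $\psi_{p+1}\equiv1$ represents the objective. The function $tq_i(t)=(t\psi_{i+1}(t)/h_i(t))^{1/2}$ is nondecreasing. If all $q_i$ tend to zero, then $\psi_j\le C\psi_i$ on $[1,\infty)$ for $i\le j\le p+1$. A regular $\psi_p$ satisfies $\psi_p(t)\ge\psi_p(1)t^\kappa$ for $t\ge1$, so in that case $q_p\to0$ automatically.

\subsection{The penalty path of a polytope}
In this subsection, $\cS=\{s\colon a_l^\top s\le d_l,\ l\in\mathcal L\}$ is a polytope, the $\psi_i$ are regular, and all $q_i$ tend to zero. By adding redundant inequalities, we let the $a_l$ include the coordinate vectors. For $t\ge1$, let $y(t)$ be the unique minimizer of $\Phi$ over $t\cS$. This path is used only in the analysis. The idea of comparing divergent iterates with such a path appears in~\cite{JDST}, and the next proof adapts the sign-compatible decomposition of~\cite{CGST}.

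\begin{lemma}\label{lem:path}
It holds that $\|y(t)/t-s^*\|\le C\sum_{i<p}q_i(t)^2$.
\end{lemma}
\begin{proof}
Write $y=y(t)$ and $e=y/t-s^*$. Consider the polyhedral cone of vectors $g$ such that each $a_l^\top g$ is zero or has the sign of $a_l^\top e$. Only finitely many such cones occur, and we fix finitely many nonzero generators for each. Write $e$ as a positive combination of generators. It suffices to bound each term $\theta g$ of this combination.

For each $l$, the number $\theta a_l^\top g$ lies between $0$ and $a_l^\top e$. Hence $s^*+\theta g$ and $y/t-\theta g$ belong to $\cS$. Let $i$ be the first level with $g_i\ne0$. Then $s^*+\theta g\in\cS_{i-1}$, so $g_i^\top s_i^*\ge0$ by~\eqref{proj}. The agreement of coordinate signs gives $g_i^\top e_i\ge\theta\|g_i\|^2$. Thus $g_i^\top y_i\ge t\theta\|g_i\|^2$. The optimality of $y$ gives $\nabla\Phi(y)^\top g\le0$, and $\|y\|\le Ct$. Therefore
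\[
c\,\theta\psi_i(t)\le h_i(\|y_i\|)\,g_i^\top y_i\le C\sum_{i<j\le p}\psi_j(t).
\]
It follows that $i<p$ and $\theta\le Cq_i(t)^2$.
\end{proof}

\begin{lemma}\label{lem:track}
Let $v^{(k)}\coloneqq y(k)-y(k-1)$. The following statements hold for large $k$.
\begin{itemize}
\item[(a)] We have $v^{(k)}\to s^*$, $\dist(v^{(k)},\cS)=o(1/k)$, and $\nabla\Phi(y(k))^\top(s-v^{(k)})\ge0$ for all $s\in\cS$.
\item[(b)] For every fixed $C_0$, uniformly in $\|z\|\le C_0k$,
\[
D_\Phi(z+v^{(k)},y(k))\le\Big(\frac k{k-1}\Big)^{3/4}D_\Phi(z,y(k-1))+o(1).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The real exponential field is o-minimal~\cite{Wilkie}. Hence a definable function $g(t)$ is eventually $C^1$ and either constant or strictly monotone, and $g'$ is definable~\cite{vdD}. In particular, $tg'(t)$ has a limit in $[-\infty,\infty]$, and so has $tg'(t)/g(t)$ if $g>0$. Integration then shows that
\begin{align}\label{tame}
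g\text{ bounded}\ \Longrightarrow\ g'(t)=o(1/t),\qquad 0<g(t)\le Ct\ \Longrightarrow\ \lim_{t\to\infty}\frac{tg'(t)}{g(t)}\le1.
\end{align}
The path $y$ is definable, since its optimality condition involves only $\nabla\Phi$ and $\cS$.

We first prove~(a). Lemma~\ref{lem:path} and~\eqref{tame} give $y'=y/t+t(y/t)'\to s^*$, so $v^{(k)}\to s^*$. Each slack $td_l-a_l^\top y(t)$ is nonnegative. It is therefore either eventually nondecreasing or bounded. In both cases $a_l^\top v^{(k)}\le d_l+o(1/k)$, and Hoffman's error bound~\cite{Hoffman} gives $\dist(v^{(k)},\cS)=o(1/k)$. The set $J$ of indices with zero slack is eventually constant, so $a_l^\top v^{(k)}=d_l$ for $l\in J$. Since $-\nabla\Phi(y(k))$ is a nonnegative combination of the $a_l$ with $l\in J$, the last assertion of~(a) follows.

For~(b), fix $i$ and put $g(t)\coloneqq D_i(z_i+y_i(t)-y_i(k-1),\,y_i(t))$ for $k-1\le t\le k$. Then $g'=B^\top y_i'$, where $B$ is given by the formula of Lemma~\ref{lem:trans2}. Suppose first that $y_i$ is bounded. Then $\|y_i'\|=o(1/k)$ by~\eqref{tame}, and $\|B\|\le2\psi_i'(0)\|z_i-y_i(k-1)\|\le Ck$. Hence $g(k)\le g(k-1)+o(1)$.

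Otherwise $r(t)\coloneqq\|y_i(t)\|$ is eventually increasing. With $u\coloneqq y_i/r$, we have $y_i'=r'u+ru'$ and $u^\top u'=0$. Lemma~\ref{lem:trans2} and~\eqref{tame} give, for large $k$ and all $z$,
\[
g'(t)\le\Big(\frac{2r'(t)}{3r(t)}+\frac2\kappa\|u'(t)\|\Big)g(t)\le\frac3{4t}\,g(t).
\]
Thus $g(k)\le(k/(k-1))^{3/4}g(k-1)$. Summing over $i$ proves~(b).
\end{proof}

\section{Stationary augmented Lagrangian method and its global convergence}
The method is stated as Algorithm~\ref{alg}. Its subproblems are convex, and they have solutions by Assumption~\ref{ass}. The multiplier estimate for $Ax-b=0$ is $-\nabla\Phi(z^{(k)})$.

\begin{algorithm}[htb]
\caption{(Stationary augmented Lagrangian method)}\label{alg}
\begin{algorithmic}[1]
\State Choose price functions $\psi_1,\dots,\psi_p$, a point $z^{(0)}\in\R^m$, and tolerances $\varepsilon^{(k)}\ge0$ with $\varepsilon^{(k)}\to0$.
\For{$k=1,2,\dots$}
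\State Find an $\varepsilon^{(k)}$-optimal solution $x^{(k)}$ of $\min\{f(x)+\Phi(z^{(k-1)}+s(x))\colon x\in\cX\}$. \Comment{Step~1}
\State Set $z^{(k)}\coloneqq z^{(k-1)}+s(x^{(k)})$. \Comment{Step~2}
\State Report $\bar x^{(k)}\coloneqq\frac1k\sum_{l=1}^kx^{(l)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
If $\psi_i'(0)\le\rho$ for all $i$, the gradient of the penalty term is $\rho\|A\|^2$-Lipschitz at every iteration. One may also take $\psi_i(t)=\rho t$ on an arbitrarily long interval $[0,R]$. Algorithm~\ref{alg} then reproduces the classical method with penalty $\rho$ as long as each multiplier block has norm at most $\rho R$. The priorities depend only on how the multipliers are damped beyond that bound.
\end{remark}

We say that Algorithm~\ref{alg} \emph{solves}~\eqref{P} with given price functions if every run satisfies $s(\bar x^{(k)})\to s^*$, $f(\bar x^{(k)})\to f^*$ and $\dist(\bar x^{(k)},\cX^*)\to0$. Put
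\[
e^{(k)}\coloneqq s(x^{(k)})-s^*,\qquad E^{(K)}\coloneqq\sum_{k=1}^Ke^{(k)}=z^{(K)}-z^{(0)}-Ks^*,\qquad F(K)\coloneqq\sum_{k=1}^K\big(f(x^{(k)})-f^*\big).
\]
Then $s(\bar x^{(K)})-s^*=E^{(K)}/K$ and $f(\bar x^{(K)})-f^*\le F(K)/K$. If $E^{(K)}=o(K)$, compactness and lower semicontinuity give $\liminf f(\bar x^{(K)})\ge f^*$, and hence $F(K)\ge-o(K)$. For the same reasons, to show that~\eqref{P} is solved it suffices to prove
\begin{align}\label{goal}
E^{(K)}=o(K),\qquad F(K)\le o(K).
\end{align}

\subsection{General convex domains}

\begin{theorem}\label{thm:general}
Suppose that, as $t\to\infty$,
\begin{align}\label{sep}
q_i(t)\to0\quad(i\le p),\qquad\psi_{i+1}(t)\,\omega(q_i(t))\to0\quad(i<p).
\end{align}
Then Algorithm~\ref{alg} solves~\eqref{P}, and $\|s_i(\bar x^{(k)})-s_i^*\|=O(q_i(k))$ for each $i$.
\end{theorem}
\begin{proof}
Define
\[
G_i(K)\coloneqq\sum_{k=1}^K\Big(\varphi_i(z_i^{(k)})-\varphi_i(z_i^{(k-1)}+s_i^*)\Big).
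\]
Comparing $x^{(k)}$ with a point of $\cX^*$ in Step~1 and summing, we obtain
\begin{align}\label{master}
F(K)+\sum_{i=1}^pG_i(K)\le\sum_{k=1}^K\varepsilon^{(k)}=o(K).
\end{align}
Compactness gives $\|e^{(k)}\|\le C$, $\|z^{(k)}\|\le Ck$ and $F(K)\ge-CK$. It follows that $|G_j(K)|\le CK\psi_j(K)$ for all $j$. We prove by induction on $i$ that
\begin{align}\label{ind}
\|E_i^{(K)}\|\le CKq_i(K)\quad\forall K\ge1,\qquad G_i(K)\ge-o(K).
\end{align}
Together with~\eqref{master}, this implies~\eqref{goal} and the stated rate.

Suppose that~\eqref{ind} holds for the levels $j<i$. In~\eqref{master}, we use it for these levels and use the preceding bounds for $F$ and the levels $j>i$. This yields
\begin{align}\label{upper}
G_i(K)\le CK\psi_{i+1}(K).
\end{align}
Since $Kq_i(K)\ge q_i(1)>0$, additive constants can be absorbed in $CKq_i(K)$. We distinguish two cases.

{\it Case} (a): $s_i^*=0$. The sum telescopes to $G_i(K)=\varphi_i(z_i^{(K)})-\varphi_i(z_i^{(0)})\ge-C$. From $\|z_i^{(K)}\|\le CK$ we get $\varphi_i(z_i^{(K)})\ge c\psi_i(K)\|z_i^{(K)}\|^2/K$. Hence~\eqref{upper} gives $\|z_i^{(K)}\|\le CKq_i(K)$, and~\eqref{ind} follows.

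{\it Case} (b): $s_i^*\ne0$. Put $w_k\coloneqq\psi_i(k\|s_i^*\|)$, so that $\nabla\varphi_i(ks_i^*)=w_ku_i$, and let
\[
T(K)\coloneqq\sum_{k=1}^Kw_k\,u_i^\top e_i^{(k)},\qquad W\coloneqq\sum_{k=1}^Kw_k,\qquad\widehat s\coloneqq\frac1W\sum_{k=1}^Kw_k\,s(x^{(k)})\in\cS.
\]
We first bound $T$ from below. The weights are increasing, and $w_k\ge(k/K)w_K$ for $k\le K$. Thus $Kw_K/2\le W\le Kw_K$. For $j<i$, summation by parts, the induction hypothesis and the monotonicity of $tq_j(t)$ give
\[
\|\widehat s_j-s_j^*\|\le\frac{2w_K}{W}\max_{k\le K}\|E_j^{(k)}\|\le Cq_j(K).
\]
By the definition and concavity of $\omega_i$, the bound $\psi_i\le C\psi_{j+1}$, and~\eqref{sep},
\begin{align}\label{Tlow}
T(K)=W\,u_i^\top(\widehat s_i-s_i^*)\ge-CK\psi_i(K)\sum_{j<i}\omega(q_j(K))=-o(K).
\end{align}
Applying the definition of $\omega_i$ to $s(\bar x^{(K)})$ instead of $\widehat s$ gives $u_i^\top E_i^{(K)}\ge-o(K)$. Consequently $u_i^\top z_i^{(k)}\ge0$ for all large $k$.

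For large $k$, Lemma~\ref{lem:trans}(a) now applies with $y=(k-1)s_i^*$ and $\tau=\|s_i^*\|$. It gives
\begin{align*}
\varphi_i(z_i^{(k)})-\varphi_i(z_i^{(k-1)}+s_i^*)
&=D_i(z_i^{(k)},ks_i^*)-D_i(z_i^{(k-1)}+s_i^*,ks_i^*)+w_ku_i^\top e_i^{(k)}\\
&\ge D_i(z_i^{(k)},ks_i^*)-D_i(z_i^{(k-1)},(k-1)s_i^*)+w_ku_i^\top e_i^{(k)}.
\end{align*}
Summing and absorbing the finitely many initial terms, we obtain
\begin{align}\label{Glow}
G_i(K)\ge D_i(z_i^{(K)},Ks_i^*)+T(K)-C.
\end{align}
With~\eqref{Tlow}, this proves the second assertion of~\eqref{ind}. With~\eqref{upper} as well, it gives
\begin{align}\label{both}
D_i(z_i^{(K)},Ks_i^*)+|T(K)|\le CK\psi_{i+1}(K).
\end{align}
By Lemma~\ref{lem:trans}(b) and~\eqref{both}, the component of $z_i^{(K)}$ orthogonal to $u_i$ has norm at most $CKq_i(K)$. The same then holds for $E_i^{(K)}$.

It remains to bound the component along $u_i$. For $1\le N\le K$, we have
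\[
u_i^\top E_i^{(K)}=u_i^\top E_i^{(N)}+\sum_{k=N+1}^K\frac{T(k)-T(k-1)}{w_k}.
\]
Since $1/w_k$ decreases and $w_N\ge c(N/K)\psi_i(K)$, summation by parts and~\eqref{both} give
\[
|u_i^\top E_i^{(K)}|\le CN+\frac2{w_N}\max_{k\le K}|T(k)|\le CN+\frac{CK^2q_i(K)^2}{N}.
\]
For large $K$ we may take $N=\lceil Kq_i(K)\rceil$. This proves the first assertion of~\eqref{ind} and completes the induction.
\end{proof}

\begin{remark}\label{rem:log}
Let $\cX$ be semialgebraic, so that $\omega(\delta)\le C\delta^\gamma$. Suppose that
\begin{align}\label{log}
\psi_i(t)\to\infty\quad(i\le p),\qquad\log\psi_{i+1}(t)=o(\log\psi_i(t))\quad(i<p).
\end{align}
Then $q_i=\psi_i^{-1/2+o(1)}$ and $\psi_{i+1}\omega(q_i)\le\psi_i^{-\gamma/2+o(1)}$. Hence~\eqref{sep} holds whatever the value of $\gamma$. If $\gamma$ is known, the powers~\eqref{power} with $\alpha_i>(1+2/\gamma)\alpha_{i+1}$ also satisfy~\eqref{sep}, and they give polynomial rates.
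\end{remark}

The next result concerns the unaveraged iterates. Its hypotheses hold for $C^1$ price functions that equal $\exp((\log t)^{1/i})$ for large $t$.

\begin{proposition}\label{pro:density}
Let $\cX$ be semialgebraic and $\varepsilon^{(k)}=0$. Suppose that the $\psi_i$ are $C^1$ and satisfy~\eqref{log}, that $t\psi_i'(t)\ge\psi_i(t)/\log t$ for large $t$, and that $(\log t)^3=o(\psi_p(t))$. Then $\frac1K\sum_{k=1}^K\dist(x^{(k)},\cX^*)\to0$. In particular, $\dist(x^{(k)},\cX^*)\to0$ along a set of indices of density one.
\end{proposition}
\begin{proof}
Let $\lambda^{(k)}\coloneqq\nabla\Phi(z^{(k)})$ and $\eta_k\coloneqq\max_{x\in\cX}\{f^*-f(x)-(\lambda^{(k)})^\top(s(x)-s^*)\}\ge0$. By the optimality condition of Step~1, $x^{(k)}$ attains this maximum for $k\ge1$. Testing $\eta_{k-1}$ with $x^{(k)}$ gives
\[
\Gamma_k\coloneqq(\lambda^{(k)}-\lambda^{(k-1)})^\top e^{(k)}\le\eta_{k-1}-\eta_k.
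\]
Thus the partial sums of $\Gamma_k$ are bounded above.

Fix a large $k$, and abbreviate $e_i=e_i^{(k)}$ and $\psi_i=\psi_i(k)$. We have $\Gamma_k=\sum_ie_i^\top H_i(s_i^*+e_i)$, where $H_i$ is the mean of $\nabla^2\varphi_i$ on the segment from $z_i^{(k-1)}$ to $z_i^{(k)}$. The hypothesis on $\psi_i'$ gives $H_i\succeq c\psi_i/(k\log k)\,I$.

Suppose that $s_i^*\ne0$. Since~\eqref{ind} holds at all levels, \eqref{master}, \eqref{Tlow} and~\eqref{Glow} give $D_i(z_i^{(k)},ks_i^*)\le Ck$. The points of the segment have norm of order $k$, and by Lemma~\ref{lem:trans}(b) they make an angle $O(\psi_i^{-1/2})$ with $u_i$. The description of the Hessian therefore gives $H_is_i^*=\beta u_i+O(\psi_i^{1/2}/k)$ with $0\le\beta\le C\psi_i/k$. This is trivially true when $s_i^*=0$. By Lemma~\ref{lem:omega},
\[
k\Gamma_k\ge\sum_{i=1}^p\Big(\frac{c\psi_i\|e_i\|^2}{\log k}-C\psi_i^{1/2}\|e_i\|-C\psi_i\sum_{j<i}\|e_j\|^\gamma\Big).
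\]
Young's inequality absorbs the middle terms in half of the positive ones, at a cost of $C\log k$. For $j<i$, both $\psi_i$ and $\log k$ are $\psi_j^{o(1)}$. Hence $\psi_i\|e_j\|^\gamma$ is $o(1)$ if $\|e_j\|\le\psi_j^{-1/4}$, and is $o(\psi_j\|e_j\|^2/\log k)$ otherwise. We conclude that $k\Gamma_k\ge c\psi_p(k)\|e^{(k)}\|^2/\log k-C\log k$. Dividing by $k$ and summing up to $2K$ yields
\[
\frac1K\sum_{K<k\le2K}\|e^{(k)}\|^2\le\frac{C(\log K)^3}{\psi_p(K)}\to0.
\]
Therefore $\frac1K\sum_{k\le K}\|e^{(k)}\|\to0$.

Finally, let $\theta>0$. By compactness and lower semicontinuity, there is $M>0$ such that $\dist(x,\cX^*)-M(f(x)-f^*)\le\theta/2$ whenever $x\in\cX$ and $s(x)=s^*$. The left side is upper semicontinuous and bounded above on $\cX$. Hence, for some $M'$, it is at most $\theta+M'\|s(x)-s^*\|$ on all of $\cX$. Averaging over the iterates and using $F(K)\le o(K)$ gives $\limsup\frac1K\sum_{k\le K}\dist(x^{(k)},\cX^*)\le\theta$.
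\end{proof}

\subsection{Polyhedral domains}
Theorem~\ref{thm:general} compares $z^{(k)}$ with the ray $ks^*$, which requires widely separated prices. On polytopes, comparison with the penalty path removes this requirement.

\begin{theorem}\label{thm:poly}
Suppose that $\cX$ is a polytope, the $\psi_i$ are regular, and $\psi_{i+1}=o(\psi_i)$ for $i<p$. Then Algorithm~\ref{alg} solves~\eqref{P}, and
\[
\|s(\bar x^{(k)})-s^*\|=O(\Delta(k)),\qquad\Delta(k)\coloneqq\sum_{i<p}\frac{\psi_{i+1}(k)}{\psi_i(k)}+\frac1{\sqrt{\psi_p(k)}}.
\]
For the powers~\eqref{power} with $\alpha_i=(p+2-i)/(p+1)$, this rate is $O(k^{-1/(p+1)})$.
\end{theorem}
\begin{proof}
Let $\widehat v^{(k)}$ be the projection of $v^{(k)}$ onto $\cS$, and fix $x^*\in\cX^*$. By Lemma~\ref{lem:track}(a) and Hoffman's bound, there are $\widehat x^{(k)}\in\cX$ with $s(\widehat x^{(k)})=\widehat v^{(k)}$ and $\widehat x^{(k)}\to x^*$. A closed convex function is continuous on any polytope in its domain~\cite[Theorem~10.2]{Rock}, so $f(\widehat x^{(k)})\to f^*$.

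We compare $x^{(k)}$ with $\widehat x^{(k)}$ in Step~1. Since $\|\widehat v^{(k)}-v^{(k)}\|=o(1/k)$ and $\|\nabla\Phi(z)\|\le C\|z\|$, we obtain
\[
f(x^{(k)})-f^*+\Phi(z^{(k)})-\Phi(z^{(k-1)}+v^{(k)})\le o(1).
\]
With $V_k\coloneqq D_\Phi(z^{(k)},y(k))$, we have the identity
\begin{align}\label{identity}
\Phi(z^{(k)})-\Phi(z^{(k-1)}+v^{(k)})=V_k-D_\Phi(z^{(k-1)}+v^{(k)},y(k))+\nabla\Phi(y(k))^\top(z^{(k)}-z^{(k-1)}-v^{(k)}).
\end{align}
For large $k$, the last term is nonnegative by Lemma~\ref{lem:track}(a). Lemma~\ref{lem:track}(b) then gives
\begin{align}\label{rec}
f(x^{(k)})-f^*+V_k\le\Big(\frac k{k-1}\Big)^{3/4}V_{k-1}+o(1).
\end{align}
As $f$ is bounded below, $k^{-3/4}V_k\le(k-1)^{-3/4}V_{k-1}+Ck^{-3/4}$, and hence $V_k=O(k)$. By~\eqref{strong},
\begin{align}\label{close}
\frac{\|z^{(k)}-y(k)\|^2}{k^2}\le\frac{CV_k}{k\psi_p(k)}.
\end{align}
Together with Lemma~\ref{lem:path}, this proves the rate. In particular, $E^{(k)}=o(k)$ and $F(k)\ge-o(k)$.

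To treat the objective, put $U_k\coloneqq F(k)+V_k$ and $\ell\coloneqq\limsup U_k/k\ge0$. By~\eqref{rec},
\[
U_k-U_{k-1}\le\frac34\cdot\frac{V_{k-1}}{k-1}+o(1).
\]
The right side is bounded, so $\ell$ is finite. Since $V_k\le U_k+o(k)$, its limit superior is at most $3\ell/4$. Averaging gives $\ell\le3\ell/4$, so $\ell=0$. Thus $F(k)\le U_k\le o(k)$, and~\eqref{goal} holds.
\end{proof}

\subsection{Necessity of the conditions and optimality of the rate}
We now show that the growth conditions are exact. The conic example below is of the same kind as the unstable convex set of Abernethy, Schapire and Syed~\cite{ASS}.

\begin{theorem}\label{thm:class}
Fix the number $p$ of levels. Among problems satisfying Assumption~\ref{ass}, the following statements hold.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} solves every problem with semialgebraic $\cX$ if and only if~\eqref{log} holds.
\item[(b)] With regular price functions, it solves every problem whose $\cX$ is a polytope if and only if $\psi_{i+1}=o(\psi_i)$ for all $i<p$.
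\item[(c)] Each problem is solved with some price functions. If $p\ge2$, no price functions solve every problem.
\end{itemize}
\end{theorem}
\begin{proof}
Sufficiency in~(a) and~(b) follows from Remark~\ref{rem:log} and Theorem~\ref{thm:poly}. In the examples below, $z^{(0)}=0$, the subproblems are solved exactly, and unspecified blocks of $s(x)$ are zero. The specified blocks are scalars with values in $[1,2]$. Hence the prices $\lambda\coloneqq\psi_i(z_i^{(k)})$ and $\lambda'\coloneqq\psi_{i+1}(z_{i+1}^{(k)})$ satisfy
\begin{align}\label{window}
\lambda\le4\psi_i(K),\qquad\lambda'\ge\psi_{i+1}(K)\qquad(K<k\le2K).
\end{align}

First, let $\cX=[0,1]$ and $s_i(x)=1+\theta x$ with $0<\theta\le1$. If $i<p$, take $f=0$ on $\cX$ and $s_{i+1}(x)=2-x$. If $i=p$, take $f(x)=-x$ on $\cX$ and put $\lambda'=1$. In both cases $\cX^*=\{0\}$, and $x^{(k)}$ minimizes $(\theta\lambda-\lambda')x$ on $\cX$. If $q_i(K)^2>4\theta$, then~\eqref{window} gives $x^{(k)}=1$ for $K<k\le2K$, so $\bar x^{(2K)}\ge1/2$. Solving all these problems therefore requires $q_i\to0$ for every $i\le p$. This proves~(b) and the necessity of unbounded prices in~(a) and~(c).

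Next, let the prices be unbounded and let $i<p$. Take a continuous convex $g\colon[0,1]\to[0,1]$ that vanishes exactly at $0$, and put
\[
\cX=\{\theta(\xi,\zeta,1)\colon\theta,\zeta\in[0,1],\ g(\zeta)\le\xi\le1\},\qquad s_i(x)=1+x_1,\qquad s_{i+1}(x)=2-x_2,
\]
with $f(x)=x_3$ on $\cX$. Here $x_1=0$ forces $x_2=0$, so $\cX^*=\{0\}$ and $f^*=0$. The iterate $x^{(k)}$ minimizes $\lambda x_1-\lambda'x_2+x_3$ on $\cX$. For large $K$, let $\zeta_K\coloneqq2/\psi_{i+1}(K)\le1$, and suppose that
\begin{align}\label{bad}
4\psi_i(K)g(\zeta_K)<1.
\end{align}
For $K<k\le2K$, the linear function is then negative at $(g(\zeta_K),\zeta_K,1)$ by~\eqref{window}. By homogeneity, all its minimizers have $x_3=1$. Thus $f(\bar x^{(2K)})\ge1/2$, and the problem is not solved if~\eqref{bad} holds infinitely often.

For $g(\zeta)=\zeta^N$ with a positive integer $N$, the set $\cX$ is semialgebraic. Solving this problem requires $\psi_{i+1}(K)^N\le2^{N+2}\psi_i(K)$ for all large $K$. Since $N$ is arbitrary,~\eqref{log} follows, and~(a) is proved. For arbitrary unbounded prices, the function
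\[
g(\zeta)\coloneqq\int_0^\zeta\min\Big\{1,\ \frac1{5\psi_i(\psi_{i+1}^{-1}(2/t))}\Big\}\,dt
\]
has a positive nondecreasing integrand and satisfies~\eqref{bad} for all large $K$. This proves the second assertion of~(c).

For the first assertion of~(c), note that any function tending to infinity eventually dominates some unbounded price function. Indeed, one can interpolate linearly through points $(t_j,j)$ with $t_0=0$ and sufficiently fast increasing gaps. Start with $\psi_1(t)=t$, and successively choose an unbounded $\psi_{i+1}$ that is eventually at most $\min\{\psi_i^{1/2},\omega(\psi_i^{-1/4})^{-1/2}\}$, where $0^{-1/2}=\infty$. Then $q_i\le\psi_i^{-1/4}$ and $\psi_{i+1}\omega(q_i)\le\omega(\psi_i^{-1/4})^{1/2}\to0$, so Theorem~\ref{thm:general} applies.
\end{proof}

\begin{proposition}\label{pro:lower}
For each $\gamma\in(0,1)$ there is a problem with $\cX=[0,1]^p$ such that, for all price functions, the exact method started at $z^{(0)}=0$ satisfies
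\[
\|s(\bar x^{(2K)})-s^*\|\ge cK^{-1/(p+1-\gamma)}\qquad\forall K\ge1.
\]
Hence no choice of price functions improves the exponent $1/(p+1)$ of Theorem~\ref{thm:poly} on all polytopes.
\end{proposition}
\begin{proof}
Take $f(x)=-x_p^\gamma$ on $\cX$ and $s_i(x)=(x_i,\,2-x_{i-1})$, with $x_0\coloneqq0$. Then $s_i^*=(0,2)$ for all $i$. Since $k\le\|z_i^{(k)}\|$, we have $\nabla\varphi_i(z_i^{(k)})=\pi_i\,s_i(\bar x^{(k)})$ with $0<\pi_i\le\psi_i(k)$.

Put $\eta\coloneqq2\|\bar x^{(2K)}\|_1\le C\|s(\bar x^{(2K)})-s^*\|$. We may assume $\eta<1$. There is $k\in(K,2K]$ with $\|x^{(k)}\|_1\le\eta$, and $\|\bar x^{(k)}\|_1\le\eta$ as well. Every coordinate of $x^{(k)}$ can be increased within $\cX$. Optimality in Step~1 therefore gives $x_p^{(k)}>0$ and
\[
\pi_i\eta\ge\pi_i\bar x_i^{(k)}\ge\pi_{i+1}(2-\bar x_i^{(k)})\ge\pi_{i+1}\quad(i<p),\qquad\pi_p\eta\ge\gamma(x_p^{(k)})^{\gamma-1}\ge\gamma\eta^{\gamma-1}.
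\]
Combining these inequalities yields $\eta^{p+1-\gamma}\ge\gamma/\pi_1\ge\gamma/(2K\psi_1(1))$.
\end{proof}

\section{Application to overloaded networks}
Consider $m$ queues divided into $p$ priority classes. In slot $k$, a scheduler chooses a service vector $r^{(k)}$ from a finite set $\mathcal R\subset\R^m_+$. An arrival vector $b^{(k)}$ then occurs, and the backlog becomes
\[
z^{(k)}=\max\{z^{(k-1)}+b^{(k)}-r^{(k)},\,0\}
\]
componentwise, starting from a fixed $z^{(0)}\ge0$. The $b^{(k)}$ are bounded, independent and identically distributed, with unknown mean $b$.

Under any policy, the strong law of large numbers shows that almost surely all accumulation points of $z^{(k)}/k$ lie in the polyhedron $\mathcal G\coloneqq b-\mathop{\rm conv}\mathcal R+\R^m_+$. Let $s^*$ be the hierarchically optimal shift of $\mathcal G$, defined as in Section~2.1. No policy can achieve a backlog growth rate that is better than $s^*$ in the order of priorities. Linearizing Step~1 gives the MaxWeight rule
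\begin{align}\label{mw}
r^{(k)}\in\mathop{\rm argmax}_{r\in\mathcal R}\ \nabla\Phi(z^{(k-1)})^\top r,
\end{align}
with ties broken in a fixed order.

\begin{theorem}\label{thm:mw}
Suppose that the $\psi_i$ are regular and $\psi_{i+1}=o(\psi_i)$ for $i<p$. Under~\eqref{mw}, $z^{(k)}/k\to s^*$ almost surely, and $\mathbb E\|z^{(k)}/k-s^*\|^2=O(\Delta(k)^2)$.
\end{theorem}
\begin{proof}
Let $\cS$ be the intersection of $\mathcal G$ with a box that contains $s^*$ and all possible increments $z^{(k)}-z^{(k-1)}$. This polytope has the hierarchically optimal shift $s^*$. Define $y$, $v^{(k)}$, $\widehat v^{(k)}$ and $V_k$ as in the proof of Theorem~\ref{thm:poly}, and let $\mathbb E_k$ denote expectation conditional on the slots before $k$. The vector $\mathbb E_k[z^{(k)}-z^{(k-1)}]$ dominates $b-r^{(k)}$ and lies in the box, so it belongs to $\cS$.

Since $\nabla\Phi(z^{(k-1)})\ge0$, rule~\eqref{mw} means that $b-r^{(k)}$ minimizes $\nabla\Phi(z^{(k-1)})^\top s$ over $s\in\mathcal G$. Taking positive parts does not increase $\Phi$, and $\nabla\Phi$ is Lipschitz. Hence
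\[
\mathbb E_k\Phi(z^{(k)})\le\Phi(z^{(k-1)})+\nabla\Phi(z^{(k-1)})^\top\widehat v^{(k)}+C\le\Phi(z^{(k-1)}+v^{(k)})+C,
\]
where the last step uses convexity and $\|\widehat v^{(k)}-v^{(k)}\|=o(1/k)$. Taking conditional expectations in~\eqref{identity} and using Lemma~\ref{lem:track}, we obtain for large $k$
\[
\mathbb E_kV_k\le\Big(\frac k{k-1}\Big)^{3/4}V_{k-1}+C.
\]
Thus $\mathbb EV_k=O(k)$, and the mean-square bound follows from~\eqref{close} and Lemma~\ref{lem:path}.

Let $\kappa$ be the regularity constant of $\psi_p$. The same recursion shows that $k^{-1-\kappa/2}V_k+C\sum_{l>k}l^{-1-\kappa/2}$ is eventually a nonnegative supermartingale. It is therefore almost surely bounded. Since $\psi_p(k)\ge ck^\kappa$, \eqref{close} and Lemma~\ref{lem:path} give almost sure convergence.
\end{proof}

\begin{remark}
With one queue per class and integer backlogs, Theorem~\ref{thm:mw} covers the rule that maximizes $\sum_iz_i^{\alpha_i}r_i$, for any $1\ge\alpha_1>\dots>\alpha_p>0$. Indeed, replacing $t^\alpha$ by $(2-\alpha)t-(1-\alpha)t^2$ on $[0,1]$ gives a regular price function with the same values at the integers.
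\end{remark}

\section{Conclusion}
A method of multipliers with one fixed penalty can rank any number of conflicting constraint levels and then optimize the objective. We determined exactly which concave prices achieve this on semialgebraic domains, and which regular prices achieve it on polytopes. We also found the best convergence exponent on polytopes and extended the polyhedral result to stochastic scheduling.

Several questions remain. Our proofs use compactness of the domain, and we have not shown convergence of the entire unaveraged sequence. We also do not know whether regularity can be dropped from Theorem~\ref{thm:poly}. Finally, Proposition~\ref{pro:lower} shows that a faster worst-case rate would require a penalty or a multiplier update outside the family studied here.

\end{document}
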